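# Instance-optimal Identification of Low-Rank Normal Systems from Short Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a $d$-dimensional linear system from one trajectory started at zero, under isotropic Gaussian noise of known variance. The rank-adaptive guarantees of Zheng, Jedra and Proutière require at least $d$ samples. We determine how far they can be improved when the state matrix is normal (for example, symmetric) with spectral radius at most one. For every such matrix of rank at most $d/2$, we prove a lower bound on the Frobenius error that holds even if the eigenvalues are known. One estimator, which knows neither the rank nor the eigenvalues, matches it up to universal constants at every sample size, apart from a probability exponentially small in $d$. At constant confidence, the sample complexity is given by an assignment problem in which eigenvalues compete for distinct roots of unity. It can be as small as $\sqrt d$, and it can differ polynomially between two matrices with the same singular values and the same controllability Gramian.

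## 1 INTRODUCTION

We consider the problem of learning a matrix $A\in\mathbb R^{d\times d}$ from $n$ transitions of the system $x_t=Ax_{t-1}+\eta_t$. Zheng, Jedra and Proutière (2026), henceforth ZJP, give a rank-adaptive algorithm for this problem, together with instance-specific lower bounds. Their bounds depend on the singular values $s_i(A)$ and on the smallest eigenvalues of the Gramian $\Gamma_\infty=\sum_{t\ge0}A^t(A^t)^\top$.

If $A$ has rank at most $d/2$, then so does $\Gamma_\infty-I=A\Gamma_\infty A^\top$, and those eigenvalues all equal one. For unit noise and fixed confidence, both bounds on the squared Frobenius error then take the form
$$
\min_k\Big(\frac{kd}{n}+\sum_{i>k}s_i^2(A)\Big).\tag{1}
$$
This is also the rate for independent isotropic covariates. It gains nothing from the large excitation of slow modes, and it gives no accuracy when $n\le d$.

The lower bounds of ZJP use perturbations that need not be normal. Their system identification experiment, however, uses a symmetric matrix. How much can be gained when $A$ is known to be symmetric or, more generally, normal? Which features of $A$ determine the gain? We answer both questions for normal matrices of spectral radius at most one, with isotropic Gaussian noise and zero initial state.

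*1. Instance-specific lower bounds.* If $\operatorname{rank}(A)\le d/2$, we bound from below the error of every algorithm on the matrices $OAO^\top$, with $O$ orthogonal (Theorem 4.1). These matrices describe the same dynamics in unknown coordinates.

*2. An optimal rank-adaptive estimator.* One ridge regression and one singular value decomposition attain this bound. If any algorithm has error $\varepsilon$ with failure probability $\delta$ on those matrices, ours has error $C\varepsilon$ with failure probability $8\delta+9e^{-5d}$, from the same number of samples (Corollary 6.3).

*3. An explicit sample complexity.* Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$, and define
$$
\Psi_A(m)=\min_{I,\pi}\Big\{\frac dm\sum_{j\in I}\Big(|\lambda_j-\pi(j)|+\frac1m\Big)+\sum_{j\notin I}|\lambda_j|^2\Big\}.\tag{2}
$$
The minimum is over sets $I\subseteq[d]$ and **injective** maps $\pi$ from $I$ to the $m$-th roots of unity. For rank at most $d/2$ and constant confidence, the sample complexity is the least $m$ with $\Psi_A(m)\le\varepsilon^2$, up to universal factors in $m$ and $\varepsilon$ (Corollary 6.4).

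For instance, fix a subspace of dimension $\lfloor\sqrt d\rfloor$. Consider the projection onto it and a cyclic shift of its coordinates, both multiplied by $1-1/d$. These two stable matrices share their singular values and their Gramian. Reaching a small constant relative error takes order $d^{3/4}$ samples for the first and order $d^{1/2}$ for the second. Formula (1) asks for order $d$ in both cases.

**Notation.** The letters $c,C$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $a\wedge b=\min(a,b)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $M^*$ is the conjugate transpose of $M$.

## 2 PRELIMINARIES

**Model and objective.** We observe $x_1,\dots,x_n$, where
$$
x_0=0,\qquad x_t=Ax_{t-1}+\eta_t,\qquad \eta_t\ \text{i.i.d. }\mathcal N(0,I_d).
$$
Any other known noise variance is removed by rescaling. **Throughout, $AA^\top=A^\top A$ and $\|A\|\le1$.** Eigenvalues are ordered by decreasing modulus, so $s_j(A)=|\lambda_j|$. In matrix form, $Y=XA^\top+E$, where $X,Y,E$ have rows $x_{t-1}^\top,x_t^\top,\eta_t^\top$ for $t\in[n]$.

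**Definition 2.1.** An algorithm is *$(\varepsilon,\delta)$-PAC on the orbit of $A$* if $\mathbb P_{A'}(\|\hat A_n-A'\|_F>\varepsilon)\le\delta$ for every $A'=OAO^\top$ with $O$ orthogonal. The sample complexity $N_A(\varepsilon,\delta)$ is the least $n\ge1$ for which such an algorithm exists.

The algorithm in this definition may be designed for $A$, so it may know all the eigenvalues.

**The error functional.** Call an eigenvalue *slow* if its modulus is at least $1/2$, and *fast* otherwise. Let $k$ be the number of slow eigenvalues. The two kinds split $\mathbb R^d$ into orthogonal invariant subspaces. In an adapted orthonormal basis, write $X=[X_s,X_f]$, where $X_s$ has $k$ columns. Set
$$
G=X_s^\top X_s,\qquad \mu=n+d,\qquad
T_n=d\operatorname{tr}(G+\mu I)^{-1}+\sum_{j>k}\Big(|\lambda_j|^2\wedge\frac d\mu\Big).\tag{3}
$$
We will show that the random variable $T_n$ describes the best achievable squared error.

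## 3 RELATED WORK

**Fundamental limits.** The closest results are Theorems 4.3 and 4.5 of ZJP. Our upper bounds do not contradict them, because their neighborhoods contain non-normal matrices. Simchowitz et al. (2018) give lower bounds for scaled orthogonal systems, where all directions are equally excited. Tu et al. (2024) derive lower bounds from inverse Gram matrices of trajectories. They identify a cost of having many identical unit roots, which reappears in (6) below.

Our lower bound is of van Trees type (Gill and Levit, 1995). Djehiche and Mazhar (2021) apply that inequality to linear systems, and Wahl (2021) develops it on the orthogonal group for principal subspaces. We add test directions that depend on a noisy copy of the trajectory.

**Algorithms and their guarantees.** The least-squares rates of Simchowitz et al. (2018) and Jedra and Proutière (2020) improve with the smallest eigenvalue of the Gramian, which equals one for singular $A$. Zhou and Tu (2026) obtain sharp Frobenius rates for unconstrained least squares. All these results need $n\gtrsim d$, as does Theorem 6.6 of ZJP.

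For symmetric systems, Vu et al. (2025) achieve a fixed entrywise accuracy from $O(\log d)$ observations. This does not give relative Frobenius accuracy for a low-rank matrix, whose entries may all be of order $1/d$. The fact that a fixed number of unit-root factors have loadings estimable at rate $1/n$ is classical (Bai, 2004). Our estimator uses the subspace selected by the method of Bunea et al. (2011), with a ridge term as in Mukherjee and Zhu (2011), but applies the projection on the opposite side.

## 4 INSTANCE-SPECIFIC LOWER BOUNDS

**Theorem 4.1.** *Suppose $\operatorname{rank}(A)\le d/2$. For every $n\ge1$, every $\varepsilon>0$ and every estimator $\hat A_n$,*
$$
\sup_{A'=OAO^\top}\mathbb P_{A'}\big(\|\hat A_n-A'\|_F>c\varepsilon\big)\ \ge\ \tfrac18\,\mathbb P_A(T_n\ge\varepsilon^2)-e^{-5d}.
$$

For an estimator that commutes with orthogonal changes of coordinates, the probability on the left does not depend on $O$. The bound then holds at $A$ itself.

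The theorem involves the inverse of the realized matrix $G$, which can be much larger than the inverse of its mean. For example, $\mathbb E G$ is the same for the two matrices in the introduction, so it cannot explain their different complexities. The proof is in Appendix A.

## 5 EXPLICIT RATES VIA FREQUENCY MATCHING

We next evaluate $T_n$ in terms of the eigenvalues.

**Theorem 5.1.**

*(i) If $m\ge1$ and $n\ge Cm$, then $\mathbb E\,T_n\le C\,\Psi_A(m)$.*

*(ii) If $m$ is the power of two in $[8n,16n)$, then $\mathbb P(T_n\ge c\,\Psi_A(m))\ge1/2$.*

A trajectory of length $n$ has $n$ Fourier frequencies. A mode with eigenvalue $\lambda$ has energy of order $(|\zeta-\lambda|+1/n)^{-2}$ at frequency $\zeta$. Several modes can be separated only by using equally many frequencies, so clustered modes must use frequencies at which they are weak. The injectivity constraint in (2) expresses this.

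Part (i) rests on the following result at a single scale. It is a stochastic counterpart of the density conditions for deterministic exponentials (Landau, 1967; Moitra, 2015).

**Lemma 5.2.** *There are universal constants $c_0,c_2>0$ with the following property. Let $n$ and $h\ge2$ be powers of two with $N=n/h\ge1/c_0$. Suppose that all slow eigenvalues have modulus at least $1-1/h$, and that every closed arc of length $2\pi/h$ contains the arguments of at most $c_0N$ of them. Then the expected number of eigenvalues of $G$ below $c_2nh$ is at most $Ck/N^2$.*

Both results are proved in Appendix B.

## 6 THE PROJECTED RIDGE ESTIMATOR

Define
$$
V=X^\top X+dI,\qquad \bar A=Y^\top XV^{-1}.
$$

**Lemma 6.1.** *There is a universal constant $\kappa\ge1$ such that, for every $n\ge1$, with probability at least $1-e^{-5d}$,*
$$
\|(\bar A-A)V^{1/2}\|\le\kappa\sqrt d,\qquad cD\preceq V\preceq CD,\tag{4}
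$$
*where $D=\operatorname{diag}(G+\mu I_k,\ \mu I_{d-k})$ in the basis of Section 2.*

Let $\hat P$ project onto the left singular vectors of $\bar AV^{1/2}$ whose singular values exceed $2\kappa\sqrt d$. Our estimator is
$$
\hat A_n=\bar A\hat P.\tag{5}
$$
Reduced-rank regression would return $\hat P\bar A$. That matrix retains the error made along poorly excited input directions. For a normal matrix the row and column spaces agree, so multiplying on the right removes this error.

**Theorem 6.2.** *For every $n\ge1$, and with no restriction on the rank, the estimator (5) satisfies $\|\hat A_n-A\|_F^2\le CT_n$ with probability at least $1-e^{-5d}$.*

The proofs are in Appendix C. Since $T_n\le4\sum_j(s_j^2(A)\wedge d/n)$, the estimator always achieves (1), with no minimum sample size. Combining Theorems 4.1 and 6.2 shows that it is optimal.

**Corollary 6.3.** *Suppose $\operatorname{rank}(A)\le d/2$. If some algorithm is $(\varepsilon,\delta)$-PAC on the orbit of $A$ with $n$ samples, then (5) is $(C\varepsilon,\,8\delta+9e^{-5d})$-PAC on that orbit with $n$ samples.*

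**Corollary 6.4.** *Suppose $1\le\operatorname{rank}(A)\le d/2$, and let $m_A(\varepsilon)=\min\{m\ge1:\Psi_A(m)\le\varepsilon^2\}$. Then*
$$
\tfrac1{16}\,m_A(C\varepsilon)\ \le\ N_A(\varepsilon,\tfrac1{20})\ \le\ C\,m_A(\varepsilon/C).
$$
*The estimator (5) attains the upper bound.*

## 7 EXAMPLES

The calculations for this section are in Appendix D. The first two examples use $\delta=1/20$.

**Symmetric systems.** If $A$ is symmetric, then
$$
\Psi_A(n)\asymp\min_{0\le l\le d}\Big(\frac dn\sum_{i\le l}\big(1-s_i(A)\big)+\frac{dl^2}{n^2}+\sum_{i>l}s_i^2(A)\Big).\tag{6}
$$
For rank at most $d/2$, this is the sharp replacement for (1). The cost $d/n$ of each retained mode is multiplied by its damping, and a second term accounts for competition between modes.

**Singular values and Gramians do not determine the complexity.** Let $1\le r\le d/2$ and $\rho\in[1/2,1]$. Let $\varepsilon=\alpha\sqrt r$ with $\alpha\le c$, so that the relative error is of order $\alpha$. Write $S_r$ for the cyclic permutation matrix of size $r$.

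| State matrix | Order of $N_A(\varepsilon,1/20)$ |
|---|---|
| $\operatorname{diag}(\rho I_r,0)$ | $d(1-\rho)/\alpha^2+\sqrt{rd}/\alpha$ |
| $\operatorname{diag}(\rho S_r,0)$ | $d(1-\rho)/\alpha^2+\sqrt d/\alpha+r$ |

The two matrices have the same singular values and the same Gramians at all horizons. Taking $r=\lfloor\sqrt d\rfloor$ and $\rho=1-1/d$ gives the example in the introduction.

**Dependence on the confidence.** Let $A$ be an orthogonal projection of rank one. For $\varepsilon\le c$ and $e^{-d}\le\delta\le c$,
$$
N_A(\varepsilon,\delta)\asymp\frac{\sqrt{d\log(1/\delta)}}{\varepsilon}.\tag{7}
$$
Here the dimension multiplies $\log(1/\delta)$, whereas the two are added in the bounds of ZJP.

## 8 CONCLUSION

For normal systems of rank at most $d/2$ and spectral radius at most one, we determined the optimal Frobenius error at every instance and attained it with one estimator. The choice of an effective rank is replaced by a choice of which eigenvalues receive a Fourier frequency.

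Our proofs use exact normality and isotropic Gaussian noise. The general formula (2) is proved at constant confidence, and Corollary 6.3 is informative down to failure probabilities exponentially small in $d$. We leave open how the complexity returns to (1) as a departure from normality is allowed.

## A Proofs for Section 4

### A.1 A Gaussian tool

We use the following standard estimate throughout. The covariance of a centered complex vector $y$ is $\mathbb E\,yy^*$.

**Lemma A.1.** *Let $M$ be a centered, jointly Gaussian, real or complex matrix with $q$ columns. Suppose that for every unit vector $v$, the covariance of $Mv$ has norm at most $s^2$ and trace at most $a^2$. For $u\ge0$, with probability at least $1-2e^{-u}$,*
$$
\|M\|\le C\big(a+s\sqrt{q+u}\big).
$$
*If all these traces are also at least $a^2/32$, and $s^2(q+u)\le ca^2$, then on the same event $\|Mv\|\ge a\|v\|/12$ for all $v$.*

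*Proof.* The variable $\|Mv\|$ is an $s$-Lipschitz function of a real standard Gaussian vector. Take a net of the unit sphere with mesh $1/100$ and at most $e^{Cq}$ points. By Gaussian concentration, with the stated probability, $\|Mv\|$ is within $Cs\sqrt{q+u}$ of its root mean square at every net point. The upper bound extends to the sphere at the cost of a factor $100/99$. The lower bound extends with an additive loss $\|M\|/100$. ∎

### A.2 Proof of Theorem 4.1

We may assume $A=\operatorname{diag}(B,0)$, where $B=\operatorname{diag}(B_s,B_f)$ is an invertible normal matrix of size $r\ge1$, split into slow and fast parts. Put $p=d-r\ge d/2$.

**Step 1: prior and score.** Let $z_t=(\xi_t,\nu_t)\in\mathbb R^r\times\mathbb R^p$ be a trajectory of $A$. Let $X_s$, $G$ and $T_n$ refer to this trajectory. Draw an independent Haar orthogonal matrix $O$ and give the estimator $x_t=Oz_t$. Conditionally on $O$, this is a trajectory of $OAO^\top$.

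Also let $W=X_s+\mathcal W$, where $\mathcal W$ is an independent standard Gaussian matrix with rows $w_0^\top,\dots,w_{n-1}^\top$. The joint density of $(O,x,W)$ is proportional to $e^{-\mathcal H}$, where
$$
\mathcal H=\tfrac12\sum_{t=1}^n\|z_t-Az_{t-1}\|^2+\tfrac12\|W-X_s\|_F^2,\qquad z_t=O^\top x_t.
$$

For $H\in\mathbb R^{p\times r}$, let $\partial_H$ be the derivative at $\theta=0$ along $Oe^{\theta K}$, with $x$ and $W$ fixed, where
$$
K=\begin{pmatrix}0&-H^\top\\H&0\end{pmatrix}.
$$
Then $\partial_H\xi_t=H^\top\nu_t$, and $\sum_t\|z_t\|^2$ is constant. Writing $e_t=\xi_t-B\xi_{t-1}$, we obtain $\partial_H\mathcal H=-\langle H,R\rangle$ with
$$
R=\sum_{t=1}^n\nu_t\beta_t^\top,\qquad
\beta_t=B\xi_{t-1}+\mathbf 1_{t<n}\big(B^\top e_{t+1}+(w_t,0)\big).
$$
The vectors $\nu_1,\dots,\nu_n$ are i.i.d. standard Gaussian and independent of $(\xi,\mathcal W)$.

**Step 2: weights.** Define
$$
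\Theta_0=\operatorname{diag}\Big(d(W^\top W+\mu I)^{-1},\ (B_f^\top B_f)\wedge\tfrac d\mu\Big),
$$
where the minimum is applied to the eigenvalues. For $\tau>0$, set
$$
\mathcal G=\{\operatorname{tr}\Theta_0\ge\tau\},\qquad
\Theta=\mathbf 1_{\mathcal G}\,\frac{\tau\,\Theta_0}{\operatorname{tr}\Theta_0},\qquad F=\Theta B^{-1}.
$$
These depend only on $W$. We have $\operatorname{tr}\Theta=\tau\mathbf 1_{\mathcal G}$ and $\Theta\preceq\Theta_0\preceq(d/\mu)I$. Using $\|B_s^{-1}\|\le2$ in the slow block and the definition of $\Theta_0$ in the fast block gives
$$
\|F\|_F^2\le4\tau\mathbf 1_{\mathcal G},\qquad
\|\Theta\|_F^2\le\frac{d\tau}\mu\mathbf 1_{\mathcal G},\qquad
\|[W,0]\Theta\|_F^2\le d\tau\mathbf 1_{\mathcal G}.\tag{8}
$$

Write the matrix with rows $(B^{-1}\beta_t)^\top$ as $[W,0]+Z$. Then $Z$ is a sum of four Gaussian matrices: $-\mathcal W$, the fast trajectory, the shifted innovations multiplied by the orthogonal matrix $B^{-1}B^\top$, and the shifted $w_t$ multiplied by $B_s^{-1}$. Each maps a unit vector to a vector with covariance at most $4I$. Lemma A.1 and integration of the tail give
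$$
\mathbb E\big[(1+\|Z\|/\sqrt\mu)\mathbf 1_{\mathcal G}\big]\le C\,\mathbb P(\mathcal G)+e^{-5d}.
$$
Averaging over $\nu$ gives $\mathbb E[\|RF^\top\|_F^2\mid\xi,\mathcal W]=p\,\|([W,0]+Z)\Theta\|_F^2$. By (8) and $d\le2p$,
$$
\mathbb E\|RF^\top\|_F\le Cp\sqrt\tau\,\big(\mathbb P(\mathcal G)+e^{-5d}\big).\tag{9}
$$

**Step 3: integration by parts.** Let $\Delta=O^\top\hat A_nO-A$, with blocks of sizes $r$ and $p$. Fix $\varepsilon_0>0$ and let $\phi=\mathbb P(\|\Delta\|_F>\varepsilon_0)$.

Choose a smooth $\varphi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$, vanishes on $[2,\infty)$ and has $|\varphi'|\le2$. Put $\chi=\varphi(\|\Delta\|_F/\varepsilon_0)$ and $\Phi=\chi\Delta_{21}F$.

Write $\partial_{ij}$ for the derivative along the $(i,j)$ matrix unit. Invariance of Haar measure gives
$$
\mathbb E\Big[\sum_{i,j}\partial_{ij}\Phi_{ij}+\langle\Phi,R\rangle\Big]=0.
$$
All terms are integrable, because $\Phi$ and its derivatives are bounded. Since $\partial_H\Delta_{21}=\Delta_{22}H-H(B+\Delta_{11})$ and $\operatorname{tr}(BF)=\tau\mathbf 1_{\mathcal G}$, the identity becomes
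$$
p\tau\,\mathbb E[\chi\mathbf 1_{\mathcal G}]
=\mathbb E\Big[\chi\big(\operatorname{tr}\Delta_{22}\operatorname{tr}F-p\operatorname{tr}(\Delta_{11}F)+\langle\Delta_{21},RF^\top\rangle\big)\Big]
+\mathbb E\big[\partial_H\chi\big|_{H=\Delta_{21}F}\big].\tag{10}
$$

Where $\chi\ne0$, we have $\|\Delta\|_F\le2\varepsilon_0$. By (8), (9) and $r\le p$, the first expectation on the right is at most $C_1p\varepsilon_0\sqrt\tau(\mathbb P(\mathcal G)+e^{-5d})$.

For the second, note that $\|\Delta\|_F=\|\hat A_n-OAO^\top\|_F$. Normality gives $\|KA-AK\|_F=\sqrt2\|HB\|_F$. For $H=\Delta_{21}F$ we have $HB=\Delta_{21}\Theta$. Therefore
$$
|\partial_H\chi|\le6\tau\,\mathbf 1\{\|\Delta\|_F>\varepsilon_0\}.
$$
Take $\varepsilon_0=\sqrt\tau/(8C_1)$ and divide (10) by $p\tau$:
$$
\mathbb P(\mathcal G)-\phi\le\tfrac18\big(\mathbb P(\mathcal G)+e^{-5d}\big)+6\phi.
$$
Thus $\phi\ge\mathbb P(\mathcal G)/8-e^{-5d}/56$.

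Finally, with probability at least $1-e^{-5d}$ we have $\|\mathcal W\|^2\le C\mu$. On this event $W^\top W+\mu I\preceq C(G+\mu I)$, and hence $\operatorname{tr}\Theta_0\ge c'T_n$. Take $\tau=c'\varepsilon^2$. Since $\phi$ is an average of failure probabilities over the orbit, the theorem follows. ∎

## B Proofs for Section 5

Diagonalize the slow part of $A$ in a unitary basis. Choose real eigenvectors for real eigenvalues and conjugate pairs otherwise. We obtain a complex matrix $\Xi$ with the same singular values as $X_s$. Its columns $\xi_j=(\xi_j(t))_{0\le t<n}$ satisfy
$$
\xi_j(0)=0,\qquad \xi_j(t)=\lambda_j\xi_j(t-1)+e_j(t),
$$
where $e_j$ is white Gaussian noise of unit variance. It is real for real $\lambda_j$ and circular otherwise.

Columns are independent except within conjugate pairs. By circularity, $\mathbb E\,\xi_i\xi_j^*=0$ for all $i\ne j$. Write $g_j=1-|\lambda_j|$. Since $|\lambda_j|\ge1/2$, the distance from $\lambda_j$ to a point of the unit circle is at least a constant times their angular distance.

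### B.1 Proof of Lemma 5.2

**Frequency bands.** For each $(n/4)$-th root of unity $\omega$, let
$$
q_\omega(t)=n^{-1/2}w(t)\,\omega^t,\qquad w(t)=\sqrt2\sin(2\pi t/n).
$$
These vectors are orthonormal, since their Fourier supports $\{\omega e^{\pm2\pi i/n}\}$ are disjoint. They vanish at $t=0$.

For $b\in\mathbb Z_h$, let $J_b$ be the arc of length $2\pi/h$ centered at $e^{2\pi ib/h}$. Define the band $\mathcal V_b$ as the span of the $q_\omega$ with $\omega$ in the interior of $J_b$. It has dimension $N/4-1$. Assign mode $j$ to an index $b(j)$ whose arc contains its argument, breaking ties symmetrically under conjugation. Distances between indices are cyclic.

We need two bounds on the covariance $\Sigma_j$ of $\xi_j$.

*Own band.* On vectors vanishing at zero,
$$
v^*\Sigma_j^{-1}v=\sum_{t=1}^{n-1}|v(t)-\lambda_jv(t-1)|^2.
$$
Add the wrap-around term and use Parseval's identity. For $v\in\mathcal V_{b(j)}$, this bounds the form by $C\|v\|^2/h^2$. Equivalently, for a universal $c_3>0$,
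$$
\Sigma_j\succeq c_3h^2P_{\mathcal V_{b(j)}},\tag{11}
$$
where $P_{\mathcal V}$ denotes orthogonal projection onto $\mathcal V$.

*Distant bands.* The sequence $y(t)=w(t)\xi_j(t)$ vanishes at $0$ and at $n$, and
$$
y(t+1)-\lambda_jy(t)=w(t+1)e_j(t+1)+\lambda_j\big(w(t+1)-w(t)\big)\xi_j(t).
$$
The map $e_j\mapsto\xi_j$ has norm at most $n$, and the increments of $w$ are $O(1/n)$. So the right side has covariance at most $CI$. Taking Fourier transforms, the same is true of the vector $\big((\omega-\lambda_j)q_\omega^*\xi_j\big)_\omega$. Hence, for $M\ge2$, the projection of $\xi_j$ onto the bands at distance at least $M$ from $b(j)$ has covariance with
$$
\text{norm}\le Ch^2/M^2,\qquad\text{trace}\le CNh^2/M.\tag{12}
$$

**A block-diagonal part.** By (11), we may realize $\Xi=\Xi'+\Xi''$ with independent Gaussian summands, where column $j$ of $\Xi''$ has covariance $c_3h^2P_{\mathcal V_{b(j)}}$. To do so, split one circular column of each conjugate pair and conjugate the result. Real columns split into real summands, because their bands are invariant under conjugation. Both summands have uncorrelated columns, and (12) holds for the columns of $\Xi'$.

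Let $L\ge2$ be a power of two, fixed below, and take $c_0\le1/(32L)$. Let $\mathcal U_b\subseteq\mathcal V_b$ consist of the vectors orthogonal to all columns $\xi_j'$ with $\operatorname{dist}(b(j),b)<L$. Then
$$
\dim\mathcal U_b\ge N/4-1-2Lc_0N\ge N/8.
$$
If $Q$ projects onto $\bigoplus_b\mathcal U_b$, then
$$
Q\Xi=Q\Xi''+QF,
$$
where column $j$ of $F$ is the projection of $\xi'_j$ onto the bands at distance at least $L$.

The matrix $Q\Xi''$ is block diagonal, with at most $c_0N$ columns in each block. Condition on $\Xi'$ and apply Lemma A.1. For $c_0$ small enough, each block has least singular value at least $c_1h\sqrt N$, except with probability $2e^{-cN}$. Here $c_1$ does not depend on $L$. Delete the columns of all blocks for which this fails.

**The remainder.** Write $F=\sum_MF_M+F_\infty$, where $M$ runs over the powers of two in $[L,N^2)$. The term $F_M$ keeps the distances in $[M,2M)$, and $F_\infty$ keeps the distances of at least $N^2$. Note that $F_M=0$ if $M>h/2$.

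For each $M\le h/2$, divide $\mathbb Z_h$ into runs of $M$ consecutive indices. Each run has at most $NM$ columns. By (12) and Lemma A.1, the corresponding submatrix of $F_M$ has norm at most $Ch\sqrt{N/M}$, except with probability $2e^{-NM}$. Delete the columns of all runs for which this fails.

Each band meets the supports of at most five runs. On the remaining columns, therefore,
$$
\sum_M\|F_M\|\le Ch\sqrt{N/L}\le\tfrac14c_1h\sqrt N,
$$
once $L$ is a large enough universal constant. The expected number of deleted columns is at most $Cke^{-cN}$.

By (12), $\mathbb E\|F_\infty\|_F^2\le Ckh^2/N$. So $F_\infty$ has on average at most $Ck/N^2$ singular values above $c_1h\sqrt N/4$. We conclude that $\|\Xi v\|\ge\frac12c_1h\sqrt N\|v\|$ on a subspace of expected codimension at most $Ck/N^2$. Since $h^2N=nh$, the lemma follows. ∎

### B.2 Proof of Theorem 5.1

Let $\Psi^s(m)$ be the minimum in (2) when only the slow eigenvalues are included. Then
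$$
\Psi_A(m)\asymp\Psi^s(m)+\sum_{j>k}\Big(|\lambda_j|^2\wedge\frac dm\Big).
$$
Indeed, matching a fast eigenvalue costs between $d/(2m)$ and $3d/m$. There are enough unused roots if $m\ge d$. If $m<d$, we leave all fast eigenvalues unmatched. It therefore suffices to compare $d\operatorname{tr}(G+\mu I)^{-1}$ with $\Psi^s(m)$.

**Part (i).** As $T_n$ is nonincreasing in $n$, we may assume that $n$ is a power of two. Let $(I,\pi)$ attain $\Psi^s(m)$. Put $w_j=|\lambda_j-\pi(j)|+1/m$ for $j\in I$, and $w_j=\infty$ otherwise. Let $\bar w_j$ be the larger of the values for mode $j$ and for its conjugate.

For $h\in\{2,4,8,\dots\}$, let $\mathcal N_h$ be the number of eigenvalues of $G$ below $c_2nh$. The modes with $\bar w_j\le1/h$ form a real subsystem, which is empty unless $h\le m$. Their assigned roots are distinct, so an arc of length $2\pi/h$ contains at most $Cm/h$ of their arguments. When $n/m$ is large enough, Lemma 5.2 applies to this subsystem. By interlacing,
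$$
\mathbb E\,\mathcal N_h\le\#\{j\le k:\bar w_j>1/h\}+C|I|\,\frac{h^2}{n^2}\,\mathbf 1_{h\le m}.
$$

Let $f(h)=1\wedge d/(nh)$. An eigenvalue $\gamma$ of $G$ that is first counted at scale $h$ satisfies $d/(\gamma+\mu)\lesssim f(h)$. Telescoping gives
$$
\mathbb E\,d\operatorname{tr}(G+\mu I)^{-1}
\lesssim\sum_h\big(f(h)-f(2h)\big)\,\mathbb E\,\mathcal N_h
\lesssim\sum_{j\le k}\Big(1\wedge\frac{d\bar w_j}n\Big)+\frac{d|I|m}{n^3}.
$$
The first term is at most $8\Psi^s(m)$. The second is at most $d|I|/m^2\le\Psi^s(m)$.

**Part (ii).** If $k>m$, then $d>n$ and $G$ has at least $k/2$ zero eigenvalues. So $d\operatorname{tr}(G+\mu I)^{-1}\ge k/4\ge\Psi^s(m)/4$. Assume from now on that $k\le m$.

*A matching.* We use a dyadic subdivision, in the spirit of Ajtai et al. (1984). Repeatedly bisect the circle into half-open arcs, until each holds one $m$-th root of unity. Call an arc $J$ *crowded* if the number $k_J$ of slow eigenvalues with argument in $J$ exceeds its number of roots. Let $\mathcal J$ be the family of maximal crowded arcs. These are disjoint, and each has an uncrowded parent.

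Keep those parents that are maximal under inclusion. Within each of them, match its eigenvalues to its roots. The parent of $J$ has length at most $4\pi k_J/m$ and holds at most $2k_J$ eigenvalues. Every remaining eigenvalue is alone in a smallest arc, and takes the root there. Finally, unmatch every eigenvalue whose cost exceeds one. This shows that
$$
\Psi^s(m)\lesssim\sum_{j\le k}\Big(1\wedge\frac dn\Big(g_j+\frac1n\Big)\Big)+\sum_{J\in\mathcal J}k_J\Big(1\wedge\frac{dk_J}{n^2}\Big).\tag{13}
$$

*Single modes.* For a positive definite matrix $M$ and disjoint index sets $J$, we have $\operatorname{tr}M^{-1}\ge\sum_J\operatorname{tr}(M_{JJ})^{-1}$. Applied to singletons, this gives
$$
d\operatorname{tr}(G+\mu I)^{-1}\ge\sum_{j\le k}\frac d{\mu+\|\xi_j\|^2},
\qquad \mathbb E\|\xi_j\|^2\le\frac{2n}{g_j+1/n}.\tag{14}
$$

*Crowded arcs.* For an $n$-th root of unity $\zeta$, let $\hat\xi_j(\zeta)=n^{-1/2}\sum_{t<n}\zeta^{-t}\xi_j(t)$. The recursion gives
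$$
(\zeta-\lambda_j)\hat\xi_j(\zeta)=n^{-1/2}\Big(\sum_{t<n}\zeta^{-t}e_j(t+1)-\zeta\xi_j(n)\Big).
$$
The right side has second moment at most $4$.

For $J\in\mathcal J$, let $\Omega$ consist of the $n\wedge\lfloor k_J/2\rfloor$ frequencies nearest to the center of $J$. The $l$-th nearest frequency is at angular distance at least $\pi(l-1)/n$ from that center. Also $k_J\ge2$, and $J$ has half-length at most $\pi k_J/(8n)$. Hence
$$
Y_J:=\frac2{k_J}\sum_{j:\,\arg\lambda_j\in J}\ \sum_{\zeta\notin\Omega}|\hat\xi_j(\zeta)|^2
\quad\text{satisfies}\quad \mathbb E\,Y_J\le\frac{Cn^2}{k_J}.
$$
The combinations of these $k_J$ columns whose Fourier coefficients vanish on $\Omega$ form a coefficient space of dimension at least $k_J/2$. On that space their Gram matrix has trace at most $k_JY_J/2$. By the arithmetic–harmonic mean inequality,
$$
d\operatorname{tr}(G+\mu I)^{-1}\ge\sum_{J\in\mathcal J}\frac{dk_J/2}{\mu+Y_J}.\tag{15}
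$$

Average (14) and (15). The result is a lower bound of the form $\sum_ia_i/U_i$, with deterministic $a_i$ and positive variables $U_i$ of mean at most one. By (13) and $k_J<16n$, we have $\sum_ia_i\gtrsim\Psi^s(m)$. The Cauchy–Schwarz and Markov inequalities now give, with probability at least $1/2$,
$$
\sum_i\frac{a_i}{U_i}\ge\frac{(\sum_ia_i)^2}{\sum_ia_iU_i}\ge\frac12\sum_ia_i.\qquad∎
$$

## C Proofs for Section 6

### C.1 Proof of Lemma 6.1

We show that
$$
V\succeq c\mu I,\qquad\|E^\top XV^{-1/2}\|\le C\sqrt d,\qquad\|X_f\|^2\le C\mu.\tag{16}
$$
These imply (4). The first claim there follows from $(\bar A-A)V^{1/2}=(E^\top X-dA)V^{-1/2}$. The second follows from $V\succeq c\mu I$ and $\big|\|Xv\|-\|X_sv_s\|\big|\le C\sqrt\mu\|v\|$, where $v_s$ is the slow part of $v$.

We use fewer than ten concentration estimates, each with failure probability at most $2e^{-10d}$.

For a unit vector $v$, the covariance of $X_fv$ is at most $4I$. So Lemma A.1 gives the last claim of (16). Let $K$ be a large universal constant. If $n\le Kd$, the other two claims follow from $V\succeq dI$ and $\|E\|\lesssim\sqrt d$. Assume $n>Kd$.

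**Conditioning on a time grid.** Set $h=\lfloor2n/(Kd)\rfloor\ge2$ and $N=\lceil n/h\rceil\le Kd+1$. Extend the process to time $Nh$ and let $\mathcal F=\sigma(x_h,x_{2h},\dots,x_{Nh})$. Write
$$
X=X'+X'',\qquad E=E'+E'',
$$
where $X'$ and $E'$ are the conditional means given $\mathcal F$. The Gaussian pair $(X'',E'')$ is independent of $\mathcal F$.

Let $\Gamma_s=\sum_{i<s}(AA^\top)^i$ and $\Gamma=\Gamma_h$. By normality these commute with $A$ and $A^\top$. Moreover $\Gamma_s\succeq(s/h)\Gamma$ for $s\le h$.

The vectors $\gamma_b=\Gamma^{-1/2}(x_{bh}-A^hx_{(b-1)h})$ are i.i.d. standard Gaussian. For $0\le s<h$,
$$
\mathbb E[\eta_{bh-s}\mid\mathcal F]=(A^\top)^s\Gamma^{-1/2}\gamma_b.
$$
Since $\sum_{s<h}(A^\top)^s\Gamma^{-1}A^s=I$, we obtain
$$
\|E'\|^2\le\Big\|\sum_{b\le N}\gamma_b\gamma_b^\top\Big\|\le Cd,\qquad
\mathbb E[E'^\top E']\preceq NI.\tag{17}
$$

**The residual states.** Let $Z$ have rows $(x_t-A^{t-bh}x_{bh})^\top$, where $0\le t<n$ and $b=\lfloor t/h\rfloor$. Then $X''=Z-\mathbb E[Z\mid\mathcal F]$.

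Fix $v$ with $v^\top\Gamma v=1$. The vector $Zv$ has independent blocks of length at most $h$, and entries of variance at most one. So the covariances of $Zv$ and of $X''v$ have norm at most $h$ and trace at most $n$. For $0<s<h$, Gaussian conditioning gives
$$
\operatorname{Cov}(x_{bh+s}\mid\mathcal F)
=\big(\Gamma_s^{-1}+(A^\top)^{h-s}\Gamma_{h-s}^{-1}A^{h-s}\big)^{-1}
\succeq\frac{s(h-s)}{h^2}\,\Gamma.
$$
Summing over the complete blocks yields $\mathbb E\|X''v\|^2\ge n/16$.

Let $\Pi$ project onto the column space of $X'$. It has rank at most $d$. Conditionally on $\mathcal F$, the covariance of $(I-\Pi)X''v$ has trace at least $n/16-dh\ge n/32$. For $K$ large, Lemma A.1 therefore gives
$$
X^\top X\succeq X''^\top(I-\Pi)X''\succeq cn\Gamma,\qquad X''^\top X''\preceq Cn\Gamma.\tag{18}
$$
Since $\Gamma\succeq I$, this proves the first claim of (16). It also shows that $\|X'v\|\le C\|Xv\|$ for all $v$.

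**The cross term.** Decompose
$$
E^\top X=E'^\top X+(\Pi E'')^\top X'+E''^\top X''.
$$
For a unit vector $u$, the covariance of $E''u$ is at most $I$. Hence $\|\Pi E''\|\le C\sqrt d$, by Lemma A.1 applied conditionally on $\mathcal F$. Together with (17), this bounds the first two terms, applied to $v$, by $C\sqrt d\,\|Xv\|$.

For the third term, fix $\|u\|=1$ and $v^\top\Gamma v=1$. Each innovation is independent of the past, so $\mathbb E\langle Eu,Zv\rangle=0$. By (17),
$$
|\mathbb E\langle E''u,X''v\rangle|=\big|\mathbb E\langle E'u,\mathbb E[Z\mid\mathcal F]v\rangle\big|\le\sqrt{Nn}\lesssim\sqrt{nd}.
$$
Moreover, $\langle E''u,X''v\rangle=z^\top Mz$ for a standard Gaussian vector $z$ and a matrix with $\|M\|\le\sqrt h$ and $\|M\|_F\le\sqrt n$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, with probability at least $1-2e^{-t}$,
$$
|z^\top Mz-\operatorname{tr}M|\le C\big(\|M\|_F\sqrt t+\|M\|t\big).
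$$
Take $t=Cd$ and a union bound over $1/4$-nets for $u$ and $\Gamma^{1/2}v$. This gives $\|E''^\top X''\Gamma^{-1/2}\|\lesssim\sqrt{nd}$. By (18), $\|E''^\top X''v\|\lesssim\sqrt d\,\|Xv\|$ for all $v$, which completes (16). ∎

### C.2 Proof of Theorem 6.2

Work on the event (4), and write
$$
\hat A_n-A=(\bar A-A)\hat P-A(I-\hat P).
$$

**Approximation error.** Normality gives $\|A(I-\hat P)\|_F=\|(I-\hat P)A\|_F$. By (4) and the choice of threshold, $\|(I-\hat P)AV^{1/2}\|\le3\kappa\sqrt d$. For an orthonormal eigenbasis $(v_j)$ of $A^\top A$, it follows that
$$
\|(I-\hat P)Av_j\|^2\le|\lambda_j|^2\wedge Cd\,v_j^\top D^{-1}v_j.
$$
Summing over $j$ gives at most $CT_n$.

**Estimation error.** Let $(\hat\sigma_l,\hat u_l)$ be the retained singular values and left singular vectors of $\bar AV^{1/2}$. Let $P_f$ project onto the fast subspace. By (4),
$$
\|(\bar A-A)\hat P\|_F^2\lesssim d\operatorname{tr}(\hat PD^{-1})
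\le d\operatorname{tr}(G+\mu I)^{-1}+\frac d\mu\sum_l\|P_f\hat u_l\|^2.\tag{19}
$$
As $P_f$ commutes with $A$, (4) also gives $\|P_f\bar AV^{1/2}\|^2\lesssim\mu$. Hence $\|P_f\hat u_l\|^2\le1\wedge C\mu/\hat\sigma_l^2$.

For each retained $l$, Weyl's inequality gives
$$
\hat\sigma_l\asymp s_l(AV^{1/2})\asymp s_l(AD^{1/2}).
$$
The matrix $AD^{1/2}$ is block diagonal, and its $k$ largest singular values come from the slow block. There are two cases.

- If $l\le k$, then $\hat\sigma_l^2\asymp s_l(G)+\mu$. The term contributes at most $Cd/(s_l(G)+\mu)$ to (19).
- If $l>k$, then $\mu|\lambda_l|^2\asymp\hat\sigma_l^2\ge d$. The term contributes at most $d/\mu\lesssim|\lambda_l|^2\wedge d/\mu$.

Thus (19) is at most $CT_n$. ∎

### C.3 Proofs of Corollaries 6.3 and 6.4

If an $(\varepsilon,\delta)$-PAC algorithm exists with $n$ samples, Theorem 4.1 gives
$$
\mathbb P(T_n\ge C\varepsilon^2)\le8\delta+8e^{-5d}.
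$$
The law of $T_n$ is constant on the orbit, so Theorem 6.2 proves Corollary 6.3.

For $\delta=1/20$ and $d\ge2$, the right side is below $1/2$. Theorem 5.1(ii) then forces $\Psi_A(m)\le C\varepsilon^2$ for some $m<16n$. This is the lower bound of Corollary 6.4. The upper bound follows from Theorems 6.2 and 5.1(i) and Markov's inequality. ∎

## D Proofs for Section 7

**Formula (6).** For real $\lambda$ and $|\zeta|=1$, we have $|\lambda-\zeta|\ge\max(1-|\lambda|,|\operatorname{Im}\zeta|)$. Any $l$ distinct $n$-th roots of unity satisfy $\sum(|\operatorname{Im}\zeta|+1/n)\gtrsim l^2/n$. Among sets $I$ of size $l$, the resulting lower bound is smallest for $I=[l]$.

Conversely, for $l\le n$, assign each of $\lambda_1,\dots,\lambda_l$ in turn to the nearest free root. The $i$-th distance is at most $1-|\lambda_i|+Ci/n$. Values $l>n$ never improve on $l=0$ in (6).

**The table.** For small $\alpha$, the inequality $\Psi_A(m)\le C\alpha^2r$ forces at least $r/2$ nonzero eigenvalues to be matched. The first row now follows from (6) and Corollary 6.4.

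For the second row, this forces $m\ge r/2$ and $\Psi_A(m)\gtrsim\frac{rd}m(1-\rho+\frac1m)$. When $m\ge r$, this order is attained by sending $\rho e^{2\pi ij/r}$ to $e^{2\pi i\lfloor jm/r\rfloor/m}$.

**Formula (7).** Here $G$ is the sum of squares of a Gaussian random walk. In distribution, $G=\sum_{l<n}a_l\gamma_l^2$, where the $\gamma_l$ are i.i.d. standard Gaussian and
$$
a_l=\Big(4\sin^2\frac{(2l-1)\pi}{4n-2}\Big)^{-1}\asymp\frac{n^2}{l^2}.
$$
Let $1\le L<n$. Keeping the first $L$ terms gives $\mathbb P(G\le cn^2/L)\le e^{-L}$.

In the other direction, require $|\gamma_l|\le l/L$ for all $l\le L$, and apply Markov's inequality to the remaining terms. This gives $\mathbb P(G\le Cn^2/L)\ge e^{-CL}$.

Since $T_n=d/(G+n+d)$, we have $T_n\lesssim dL/n^2$ with probability at least $1-e^{-L}$, and $T_n\gtrsim1\wedge dL/n^2$ with probability at least $e^{-CL}$. Apply Theorem 6.2 with $L=\lceil\log(2/\delta)\rceil$ and Theorem 4.1 with $L=\lfloor c\log(1/\delta)\rfloor$. In each case take $n$ to be a suitable multiple of $\sqrt{dL}/\varepsilon$, which exceeds $L$ under the stated restrictions. The lower bound extends to smaller $n$, because an algorithm may discard samples. ∎
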